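# Matroid Coflow Scheduling Without Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract**

In matroid coflow scheduling a job is a set of flows, and flows that run at the same time must be independent in a matroid. The known algorithms for flows of arbitrary lengths interrupt flows freely. We show that, on every matroid, interruptions are worth only a constant factor. If all release times are zero, any preemptive schedule can be made non-preemptive in polynomial time so that the completion time of every flow at most doubles, and the factor 2 is tight. With release times the factor is at most 3 and at least $(3+\sqrt5)/2$. For total weighted completion time we obtain a non-preemptive 3.7-approximation when all release times are zero, and a 4.94-approximation in general. When all release times are zero, one interruption per flow suffices for a $(2+\epsilon)$-approximation, which is optimal up to $\epsilon$ unless $P=NP$. The non-preemptive algorithms come from a Hall-type sufficient condition for scheduling uninterrupted tasks in time windows under a matroid constraint.

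**Keywords and phrases** Coflow Scheduling, Matroid Scheduling, Non-preemptive Scheduling, Power of Preemption

## 1 Introduction

Chowdhury and Stoica [5] proposed coflows as a model for a stage of a data parallel computation, which ends only when all of its transfers have ended. Im, Moseley, Pruhs and Purohit [12] observed that when data is gathered at a common sink, the sets of transfers that the network can carry together form a matroid. This led them to the following problem.

We are given a set $J$ of jobs. Job $j$ has a weight $w_j$, a release time $r_j$, and its own set $U_j$ of tasks, also called flows. Task $e$ has a length $p_e$. We are also given a matroid $\mathcal M$ on the set $U$ of all tasks. A schedule chooses the tasks to run in each unit time slot, subject to two conditions:

- each task $e\in U_j$ runs in $p_e$ slots, none of which begins before $r_j$, and
- the tasks that run in any one slot are independent in $\mathcal M$.

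The completion time $C_j$ of job $j$ is the time at which its last task ends, and the goal is to minimize $\sum_j w_jC_j$.

For unit tasks, [12] gives a 2-approximation, which is the best possible unless $P=NP$. For longer tasks it gives a $(2+\epsilon)$-approximation that treats each task as a collection of unit pieces. A flow may then be stopped and resumed an unbounded number of times. In this paper we ask for a *non-preemptive* schedule, in which each task runs in consecutive slots. This requirement is standard in the main special cases.

- **Aggregation.** For the gammoid of a network, a source that has begun to transmit keeps its rate until it is done. As in [12], the network remains free to change routes.
- **Identical machines and concurrent open shop.** Uniform matroids and partition matroids give these two problems in their usual non-preemptive forms.
- **Shared resources.** A truncated partition matroid models identical machines on which each task also needs exclusive use of one resource.

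The usual ways of avoiding preemption do not extend to general matroids. List scheduling in a given order can lose a logarithmic factor, even for unit tasks. To see this, take $2^k$ machines and, for $i=0,\dots,k$, a class of $2^i$ tasks that can use the first $2^i$ machines. Two slots suffice by Hall's theorem, but taking the classes from largest to smallest uses $k+1$ slots. One might instead replace $\mathcal M$ by a partition matroid and treat each part as a machine, but for binary matroids this cannot always be done at a constant loss [13]. Finally, the matroid intersection argument of [12] has no way to keep the pieces of a task together.

### 1.1 Our Contributions

Our main result bounds the value of preemption for all tasks simultaneously. Throughout, the matroid is arbitrary and is given by an independence oracle, and all numbers are given in binary.

▶ **Theorem 1.** *Let $d_e$ be the completion time of task $e$ in some preemptive schedule. For each of the following bounds there is a deterministic polynomial-time algorithm that, given $d$, finds a non-preemptive schedule completing every task $e$ by that time:*

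*(a) $2d_e$, if all release times are zero;*

*(b) $3d_e$, for arbitrary release times;*

*(c) $(1+\epsilon)^3\max\{d_e,\,4p_e/\epsilon^3\}$, for arbitrary release times and any rational constant $\epsilon\in(0,1]$.*

*Even for graphic matroids, the factor in (a) cannot be reduced, and the factor in (b) cannot be reduced below $(3+\sqrt5)/2\approx2.618$.*

Let $\mathrm{OPT}$ be the least total weighted completion time of a *preemptive* schedule. Theorem 1 and the algorithm of [12] together give ratios $4+\epsilon$ and $6+\epsilon$. Rounding a linear program directly does better.

▶ **Theorem 2.** *There is a deterministic polynomial-time algorithm for matroid coflow scheduling with arbitrary task lengths that returns a non-preemptive schedule of cost at most $3.7\cdot\mathrm{OPT}$ if all release times are zero, and at most $4.94\cdot\mathrm{OPT}$ in general.*

We know of no earlier constant-factor approximation for the non-preemptive problem on general matroids.

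Without release times, a single interruption per task is as good as any number of them.

▶ **Theorem 3.** *Suppose that all release times are zero, and let $d$ be as in Theorem 1. There is a schedule that interrupts each task at most once and completes every task $e$ by time $d_e$. For any rational constant $\epsilon>0$, such a schedule with deadlines $\lceil(1+\epsilon)d_e\rceil$ in place of $d_e$ can be found in deterministic polynomial time.*

Theorems 3 and 1(c) recover the optimal ratio of [12] in two settings.

▶ **Corollary 4.** *For any constant $\epsilon>0$, the following can be found in deterministic polynomial time.*

*(a) If all release times are zero, a schedule of cost at most $(2+\epsilon)\mathrm{OPT}$ that interrupts each task at most once.*

*(b) For arbitrary release times, a non-preemptive schedule of cost at most $(2+\epsilon)\mathrm{OPT}+O(\epsilon^{-3})\sum_j w_j\max_{e\in U_j}p_e$.*

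The constant 2 cannot be lowered in either part unless $P=NP$. Indeed, concurrent open shop with unit tasks and no release times is NP-hard to approximate within $2-\epsilon$ [19, 12]. Replacing each task of such an instance by $N$ parallel copies multiplies the optimum by $N$ and leaves the additive term in (b) unchanged. We do not determine whether ratio 2 is attainable with no interruptions and no additive term, nor the exact factor in Theorem 1(b).

Like [12], we first compute deadlines and then meet them. Our primary technical contribution is the second step, where Theorem 11 takes the place of matroid intersection. Give each task a time window, and call the part of the window in which the task may not start its *margin*. The theorem says that a non-preemptive schedule exists if every set of tasks has enough rank available over its windows after the rank of its margins has been subtracted. For unit tasks there need be no margins, and the condition is then also necessary.

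The algorithm behind the theorem keeps the tasks in a priority list. Whenever the running tasks contain a circuit, it delays the task of lowest priority in that circuit. A task that runs out of room is promoted and starts again at the beginning of its window. We show that the span of the high-priority tasks at each time never shrinks, provided that we also count a task as present throughout its margin. It follows that no task is promoted $|U|$ times.

### 1.2 Related Results

The closest earlier result is a theorem of van den Heuvel and Thomassé [11]. It states that if every set $X$ of tasks has total length at most $T$ times its rank, then the tasks can be placed as arcs on a circle of circumference $T$ so that the arcs through each point are independent. Cutting the circle gives the existence statements of Theorems 1(a) and 3 in the case that all $d_e$ are equal. From their proof we take the idea of pushing an interval forward when it lies in a circuit, so that no span shrinks. Their argument uses one circle common to all tasks, examines an infinite sequence of pushes, and comes with no bound on the running time. Individual deadlines and release times are what require margins. The priority levels that make our algorithm polynomial are in the spirit of push-relabel algorithms [10], which Frank and Miklós [7] developed for matroid partition.

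Lindermayr, Liu and Megow [14] reduce non-preemptive scheduling of groups of tasks under packing constraints to makespan minimization, losing a factor of $2\mathrm e$ up to an arbitrarily small error. Combining this with [11] gives the existence of a non-preemptive schedule of cost at most $10.88\cdot\mathrm{OPT}$.

More is known for special matroids. Phillips, Stein and Wein [17] remove preemption in the presence of release times while increasing each completion time by a factor of 2 on one machine and 3 on identical machines. Theorem 1(b) extends the factor 3 to all matroids. Schedules with few preemptions on identical machines go back to McNaughton [16] for a common deadline and Sahni [20] for individual deadlines. Concurrent open shop has a 2-approximation, and a 3-approximation with release times [8]. Theorem 2 does not improve these special cases.

When the flows that run together must form a matching, the ratios 4 without and 5 with release times [1] were lowered to 3.415 and 4.36 [18], and then to 2.77 and 3.17 [4]. These algorithms split flows into unit packets. Non-preemptive coflows have been studied in network models in [21, 15].

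### 1.3 Organization

Section 2 fixes notation and Section 3 gives the linear program. Section 4 rounds it and contains the Hall-type theorem. Section 5 removes the one random choice, which proves Theorem 2. Section 6 proves Theorem 1 and Corollary 4(b). Section 7 proves Theorem 3 and Corollary 4(a).

## 2 Definitions and Notations

Let $n=|U|$, let $r_e=r_j$ for $e\in U_j$, and let $p(X)=\sum_{e\in X}p_e$. Weights and release times are non-negative integers, and lengths are positive integers. No job is empty and $\mathcal M$ has no loops. We write $\rho$ for the rank function and $\mathrm{cl}$ for the closure operator. A circuit is a minimal dependent set, so each of its elements is in the closure of the others. The matroid polytope is
$$\mathcal P=\Big\{x\in\mathbb R_{\ge0}^U:\ \sum_{e\in X}x_e\le\rho(X)\text{ for all }X\subseteq U\Big\}.$$

Slot $t$ is the interval $[t,t+1)$, for $t=0,1,\dots$. A non-preemptive schedule is given by integer start times $s_e$. We call $[s_e,s_e+p_e)$ the *run* of $e$. It is enough to find real start times.

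▶ **Proposition 5.** *Let $s_e\ge r_e$ be real start times such that the running tasks are independent at every instant. Then the start times $\lfloor s_e\rfloor$ form a non-preemptive schedule.*

**Proof.** We have $\lfloor s_e\rfloor\ge r_e$. After rounding, $e$ occupies slot $t$ exactly when $s_e<t+1\le s_e+p_e$. Before rounding, all such tasks were running just before time $t+1$, so they are independent. ◀

A *fractional schedule* is a measurable map $y:[0,\infty)\to\mathcal P$ with $y_e(\tau)=0$ for $\tau<r_e$. We write $Y_e(t)=\int_0^ty_e(\tau)\,d\tau$. For $X\subseteq U$ and $h\in\mathbb R_{\ge0}^U$, define
$$R_X(h)=\int_0^\infty\rho(\{e\in X:\tau<h_e\})\,d\tau .$$
This quantity is monotone in $h$, and $R_X(\alpha h)=\alpha R_X(h)$ for $\alpha\ge0$. Integrating the rank constraints shows that every fractional schedule satisfies
$$\sum_{e\in X}Y_e(h_e)\le R_X(h).\tag{1}$$

A rational vector $d$ is *attainable* if some fractional schedule has $Y_e(d_e)\ge p_e$ for all $e$. By (1) and $y_e\le1$, an attainable vector satisfies
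$$p(X)\le R_X(d)\ \text{ for all }X\subseteq U,\qquad d_e\ge r_e+p_e\ \text{ for all }e\in U.\tag{2}$$
The completion times of a preemptive schedule are attainable. We prove Theorems 1 and 3 for all attainable $d$, with $\lceil d_e\rceil$ as the deadline in the first claim of Theorem 3.

## 3 Linear Program

We use an interval-indexed form of the mean busy time relaxation (see [9]). Fix a rational constant $\epsilon>0$. Some optimal preemptive schedule ends by $T=\max_jr_j+p(U)$. Consider the sequence that starts at $0$ and continues by $u\mapsto\lfloor(1+\epsilon)u\rfloor+1$ until it first reaches or exceeds $T$. Let $0=t_0<t_1<\cdots$ consist of its terms together with all release times. There are polynomially many such points, and $t_{i+1}\le(1+\epsilon)t_i+1$.

The variable $y_{e,i}$ is the rate of task $e$ during $[t_i,t_{i+1})$, and $\mu_e$ is the mean time at which $e$ is processed.

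$$\begin{aligned}
\mathsf{LP}:\quad\min\ &\sum_{j\in J}w_j\bar C_j\\
\text{s.t.}\quad&\sum_i(t_{i+1}-t_i)\,y_{e,i}=p_e&&\forall e&&(3)\\
&\sum_{e\in X}y_{e,i}\le\rho(X)&&\forall X\subseteq U,\ \forall i&&(4)\\
&y_{e,i}=0&&\forall e,\ \forall i\text{ with }t_i<r_e&&(5)\\
&\sum_i\tfrac12(t_{i+1}^2-t_i^2)\,y_{e,i}=p_e\mu_e&&\forall e&&(6)\\
&\mu_e+p_e/2\le\bar C_j&&\forall j,\ \forall e\in U_j&&(7)\\
&y\ge0
\end{aligned}$$

The constraints (4) can be separated in polynomial time [6], so $\mathsf{LP}$ can be solved in polynomial time. Let $\mathrm{cost}(\mathsf{LP})$ be its optimal value.

▶ **Lemma 6.** $\mathrm{cost}(\mathsf{LP})\le(1+\epsilon)\mathrm{OPT}$.

**Proof.** Take an optimal preemptive schedule that ends by $T$, and let $y_{e,i}$ be the fraction of $[t_i,t_{i+1})$ during which it runs $e$. Then (3)–(5) hold, and we define $\mu_e$ by (6).

A task $e\in U_j$ uses $p_e$ distinct slots that end by $C_j$. The average of their midpoints is therefore at most $C_j-p_e/2$. Constraint (6) replaces the midpoint of a slot in $[t_i,t_{i+1})$, which is at least $t_i+\frac12$, by $\frac12(t_i+t_{i+1})\le(1+\epsilon)(t_i+\frac12)$. Hence $\mu_e\le(1+\epsilon)(C_j-p_e/2)$, and $\bar C_j=(1+\epsilon)C_j$ satisfies (7). ◀

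Fix an optimal solution and view $y$ as a fractional schedule. Then $\int y_e(\tau)\,d\tau=p_e$ and $\int\tau\,y_e(\tau)\,d\tau=p_e\mu_e$. Since $y_e$ is at most 1 and vanishes before $r_e$, we have $\mu_e\ge r_e+p_e/2$. Thus
$$\bar C_j\ge r_e+p_e\qquad\text{for all }e\in U_j.\tag{8}$$

## 4 Rounding

For $\theta>0$, let $C_j^*$ be the least number of the form $\theta(3/2)^k$, with $k\in\mathbb Z$, that is at least $\bar C_j$. For $e\in U_j$ put $c_e=C_j^*$, and give $e$ the deadline
$$D_e=\beta c_e,\qquad\text{where }\beta=3\text{ if all release times are zero, and }\beta=4\text{ otherwise.}$$

We meet these deadlines using the following criterion. For any vector $D$ of deadlines, let
$$\mathrm{tail}(X)=\int\rho(\{e\in X:D_e-p_e\le\tau<D_e\})\,d\tau .$$

▶ **Lemma 7.** *Let $D_e>r_e+p_e$ be rational deadlines such that*
$$p(X)+\mathrm{tail}(X)+R_X(r)\le R_X(D)\qquad\text{for all }X\subseteq U.\tag{9}$$
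*Then a non-preemptive schedule that completes every task $e$ by $D_e$ can be found in polynomial time.*

In Subsection 4.1 we derive a second fractional schedule from the solution to $\mathsf{LP}$. It is needed only for the analysis. In Subsection 4.2 we use it to verify (9), and we bound the cost of the deadlines. In Subsection 4.3 we prove Lemma 7 in a more general form.

### 4.1 Constructing the Averaged Schedule

The rounding in [12] slows the fractional schedule down by a factor $1/\lambda$, where $\lambda\in(0,1]$ has density $2\lambda$. We take the average of these schedules:
$$y^*(\tau)=\int_0^12\lambda\,y(\lambda\tau)\,d\lambda .$$
Linear transformations of this kind are also used for min-sum covering problems [2].

▶ **Lemma 8.** *The map $y^*$ is a fractional schedule, and $Y_e^*(h)\ge2p_e(1-\mu_e/h)$ for every task $e$ and every $h>0$. In particular, the vector $2\mu$ is attainable.*

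**Proof.** The vector $y^*(\tau)$ is an average of points of $\mathcal P$. If $\tau<r_e$, then $\lambda\tau<r_e$ and so $y^*_e(\tau)=0$. Changing the order of integration twice gives
$$Y_e^*(h)=2\int_0^1Y_e(\lambda h)\,d\lambda=2\int_0^\infty y_e(\tau)\max\{0,1-\tau/h\}\,d\tau\ge2p_e(1-\mu_e/h).$$
At $h=2\mu_e$ the right-hand side is $p_e$. ◀

### 4.2 Analyzing the Deadlines

The tails of tasks with a common deadline overlap, so only a basis of these tasks contributes to $\mathrm{tail}(X)$. Short tasks in the basis contribute little. Long ones are paid for by the term $p_e/2$ in (7).

▶ **Lemma 9.** *For every $\theta>0$, the deadlines $D_e=\beta c_e$ satisfy $D_e>r_e+p_e$ and (9).*

**Proof.** The first claim follows from (8). Fix $X$ and write $R=R_X(c)$. Apply (1) to $y^*$ with $h=\frac32c$. By Lemma 8 and $\mu_e\le c_e-p_e/2$,
$$\tfrac32R\ \ge\ \sum_{e\in X}2p_e\Big(1-\frac{2\mu_e}{3c_e}\Big)\ \ge\ \tfrac23\sum_{e\in X}\Big(p_e+\frac{p_e^2}{c_e}\Big).\tag{10}$$

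For each value $v$ taken by $c$, let $X_v=\{e\in X:c_e=v\}$. Let $B_v$ be the basis of $X_v$ that the greedy algorithm builds in order of non-increasing length, and let $B=\bigcup_vB_v$.

At a time $\tau<\beta v$, the tasks of $X_v$ counted in $\mathrm{tail}(X_v)$ are those with $p_e\ge\beta v-\tau$. They form an initial segment of the greedy order, so their rank is the number of them that lie in $B_v$. Hence $\mathrm{tail}(X_v)=p(B_v)$. Since rank is subadditive, $\mathrm{tail}(X)\le p(B)$.

The intervals $[2v/3,v)$ are disjoint for distinct values $v$. On $[2v/3,v)$ the integrand of $R$ is at least $\rho(X_v)$. Therefore
$$\sum_{e\in B}c_e=\sum_vv\,\rho(X_v)\le3R.$$
Using $p_e\le p_e^2/c_e+c_e/4$ for $e\in B$, and then (10), we obtain
$$p(X)+\mathrm{tail}(X)\le\sum_{e\in X}\Big(p_e+\frac{p_e^2}{c_e}\Big)+\frac14\sum_{e\in B}c_e\le\frac94R+\frac34R=3R.$$
Finally, $R_X(r)=0$ if all release times are zero, and $R_X(r)\le R$ in general by (8). Since $R_X(D)=\beta R$, this proves (9). ◀

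The cost is bounded by the usual random shift of a geometric grid (see [3]).

▶ **Lemma 10.** *If $\theta=(3/2)^\xi$ with $\xi$ uniform in $[0,1)$, then $\mathbb E\big[\sum_jw_jC_j^*\big]=\mathrm{cost}(\mathsf{LP})/(2\ln\frac32)$.*

**Proof.** For each $j$, the number $\log_{3/2}(C_j^*/\bar C_j)$ is uniform in $[0,1)$, and $\int_0^1(3/2)^x\,dx=1/(2\ln\frac32)$. ◀

### 4.3 Constructing a Non-preemptive Schedule

A *window system* gives each task $e$ a window $W_e=[a_e,D_e)$ and a nonempty set $S_e\subseteq W_e$ of permitted start times. The set $S_e$ is listed as a finite union of intervals of the form $[u,v)$, and all endpoints are rational. For every task $e$ and every $s\in S_e$ we require:

- **(W1)** $s+p_e\le D_e$;
- **(W2)** no left endpoint $a_f$, for $f\in U$, lies in the open interval $(s,s+p_e)$.

The *margin* of $e$ is $Z_e=W_e\setminus S_e$. For $X\subseteq U$ let
$$\mathrm{cap}(X)=\int\rho(\{e\in X:\tau\in W_e\})\,d\tau,\qquad\mathrm{loss}(X)=\int\rho(\{e\in X:\tau\in Z_e\})\,d\tau .$$

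▶ **Theorem 11.** *Suppose that a window system satisfies*
$$p(X)\le\mathrm{cap}(X)-\mathrm{loss}(X)\qquad\text{for all }X\subseteq U.\tag{11}$$
*Then one can find in polynomial time start times $s_e\in S_e$ such that the running tasks are independent at every instant.*

**The algorithm.** We maintain a start time $s_e\in S_e$ and an integer *level* for each task. We also maintain a list of all tasks in order of non-increasing level. Initially $s_e=\min S_e$, all levels are 0, and the order of the list is arbitrary.

A *conflict* is a circuit whose tasks all run at some common instant. Its *victim* is the task of the circuit that comes last in the list. While a conflict exists, we choose a conflict $K$ whose victim $b$ is as early in the list as possible, and we set
$$t^*=\min_{f\in K\setminus\{b\}}(s_f+p_f).$$
This is well defined because there are no loops. Also $t^*>s_b$, because the runs of $K$ have a common point. We then take one of two steps.

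- **Delay.** If $S_b\cap[t^*,\infty)$ is nonempty, set $s_b$ to its least element.
- **Promotion.** Otherwise, raise the level of $b$ by one, move $b$ forward in the list just far enough to keep the list sorted, and set $s_b=\min S_b$.

If the algorithm stops, it has found the required start times. Lemmas 12 and 13 bound the number of promotions, and Lemma 14 bounds the running time.

**The invariants.** We say that $e$ *covers* the time $\tau$ if $\tau$ lies in the run of $e$ or in $Z_e$. For $X\subseteq U$ let
$$F_X(\tau)=\mathrm{cl}(\{e\in X:e\text{ covers }\tau\}).$$
Let $P_e$ be the prefix of the list that ends with $e$. Let $L_k$ be the set of tasks of level at least $k$, which is also a prefix. We maintain two invariants.

- **(I1)** For every task $e$ and every $\tau\in[a_e,s_e+p_e)$, we have $e\in F_{P_e}(\tau)$.
- **(I2)** For every $k\ge0$, every $e\in L_{k+1}$ and every $\tau\in W_e$, we have $e\in F_{L_k}(\tau)$.

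A task with $s_e=\min S_e$ covers all of $[a_e,s_e+p_e)$. So (I1) holds initially, and (I2) is initially vacuous.

▶ **Lemma 12.** *If (I1) holds at the start of an iteration, then $b\in F_{P_b\setminus\{b\}}(\tau)$ for all $\tau\in[s_b,t^*)$.*

**Proof.** Let $f\in K\setminus\{b\}$. The runs of $f$ and $b$ intersect, so $a_f\le s_f<s_b+p_b$. By (W2), $a_f\le s_b$. Hence $[s_b,t^*)\subseteq[a_f,s_f+p_f)$. Since $f$ precedes $b$ in the list, (I1) gives
$$f\in F_{P_f}(\tau)\subseteq F_{P_b\setminus\{b\}}(\tau)\qquad\text{for all }\tau\in[s_b,t^*).$$
The lemma follows because $b\in\mathrm{cl}(K\setminus\{b\})$. ◀

Every prefix that contains $b$ also contains $P_b\setminus\{b\}$. So Lemma 12 has the following consequence.

> $(*)$ If $b$ ceases to cover some points of $[s_b,t^*)$, then $F_P(\tau)$ does not shrink for any prefix $P$ and any time $\tau$.

▶ **Lemma 13.** *Both invariants hold after every iteration, and no level ever exceeds $n-1$.*

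**Proof.** Assume that the invariants hold before the iteration, and let $s$ be the old start time of $b$.

Suppose first that $b$ is delayed to $s'$. By the choice of $s'$ we have $[t^*,s')\subseteq Z_b$, so $b$ now covers all of $[t^*,s'+p_b)$. Every point that $b$ ceases to cover therefore lies in $[s,t^*)$. By $(*)$, no set $F_P(\tau)$ with $P$ a prefix shrinks. This preserves (I2), and it preserves (I1) for all tasks other than $b$. For $b$ itself, (I1) continues to hold on $[a_b,s)$, holds on $[s,t^*)$ by Lemma 12, and holds on $[t^*,s'+p_b)$ because $b$ covers this interval.

Suppose now that $b$ is promoted from level $\ell$. Then $[t^*,D_b)\subseteq Z_b$, so by (W1) the old run of $b$ lies in $[s,t^*)\cup Z_b$. We carry out the promotion in three stages.

*First, erase the run of $b$*, so that $b$ covers only $Z_b$. By $(*)$, no set $F_P(\tau)$ with $P$ a prefix shrinks. Moreover, $b\in F_{P_b}(\tau)$ for every $\tau\in W_b$. This holds on $[a_b,s)$ by (I1), on $[s,t^*)$ by Lemma 12, and on $[t^*,D_b)$ because $b$ covers these times.

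*Second, raise the level of $b$.* This adds $b$ to $L_{\ell+1}$ and changes no other set $L_k$. Since $P_b\subseteq L_\ell$, invariant (I2) holds for the new sets, even though the run of $b$ is still erased. Hence for every $k\le\ell$ and every $\tau$,
$$\rho(\{e\in L_{k+1}:\tau\in W_e\})\le\rho(F_{L_k}(\tau))\le|\{e\in L_k\setminus\{b\}:e\text{ runs at }\tau\}|+\rho(\{e\in L_k:\tau\in Z_e\}).$$
We integrate over $\tau$ and use $b\in L_k$ and (11) to get
$$\mathrm{cap}(L_{k+1})\le p(L_k)-p_b+\mathrm{loss}(L_k)<\mathrm{cap}(L_k).$$
Thus $U=L_0\supsetneq L_1\supsetneq\dots\supsetneq L_{\ell+1}\ni b$, and so $\ell+1\le n-1$.

*Third, move $b$ forward and give it its new run.* This can only add $b$ to the prefixes $P_f$ with $f\ne b$, and can only add to the times that $b$ covers. So (I2) is preserved, as is (I1) for $f\ne b$. Invariant (I1) holds for $b$ because $s_b=\min S_b$. ◀

▶ **Lemma 14.** *The algorithm stops after $O(n^4)$ iterations, each of which takes polynomial time.*

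**Proof.** By Lemma 13 there are fewer than $n^2$ promotions. Consider a sequence of consecutive delays. The list is fixed during this sequence.

When $b$ is the chosen victim, there is no conflict among the tasks before $b$, and delaying $b$ does not create one. So the position of the chosen victim never moves toward the front. While $b$ remains the victim, the tasks before it do not move. Each delay takes $s_b$ from below the completion time $t^*$ of one of these tasks to at least $t^*$. Thus $b$ is delayed fewer than $n$ times, and the sequence has length less than $n^2$.

To find a conflict, it suffices to test each prefix at each of the $n$ start times, since runs with a common point all contain the latest of their start times. Every start time lies in its window and differs by an integer from an endpoint given in the input. So all numbers have polynomial size. ◀

This proves Theorem 11.

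If all endpoints are integers, the algorithm uses only integer start times, and (W1) and (W2) are needed only for integer $s$. For unit tasks we may then take $S_e=W_e$. The loss vanishes and (11) is also necessary. In this case Theorem 11 is the integrality statement that [12] obtains from matroid intersection.

**Proof of Lemma 7.** Take $W_e=[0,D_e)$ and $S_e=[r_e,D_e-p_e)$. Property (W1) is immediate, and (W2) holds because all windows begin at 0. We have $\mathrm{cap}(X)=R_X(D)$. Since $Z_e=[0,r_e)\cup[D_e-p_e,D_e)$, subadditivity of the rank gives $\mathrm{loss}(X)\le R_X(r)+\mathrm{tail}(X)$. Thus (9) implies (11), and we apply Theorem 11 and Proposition 5. ◀

## 5 Derandomization

It remains to choose $\theta$. Start from any value and decrease it until some $\bar C_j$ has the form $\theta(3/2)^k$. This multiplies all the numbers $C_j^*$ by a common factor of at most 1. The grid does not change when $\theta$ is multiplied by a power of $3/2$. Hence $\sum_jw_jC_j^*$ is minimized by one of the rational values $\theta=\bar C_j$, and we try all of them.

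By Lemmas 9 and 7, the best of these values yields in polynomial time a non-preemptive schedule with $C_j\le\beta C_j^*$ for all $j$. By Lemmas 10 and 6, its cost is at most
$$\frac{\beta(1+\epsilon)}{2\ln\frac32}\,\mathrm{OPT}\le1.23316\,\beta(1+\epsilon)\,\mathrm{OPT}.$$
With $\epsilon=10^{-4}$, the factor is below 3.7 for $\beta=3$ and below 4.94 for $\beta=4$. This proves Theorem 2.

## 6 Converting a Preemptive Schedule

In this section we prove Theorem 1. In Subsections 6.1 and 6.2, $d$ is an arbitrary attainable vector. Subsection 6.3 gives the lower bounds.

### 6.1 The Factors 2 and 3

The rank of a set is at most its size, so $\mathrm{tail}(X)\le p(X)$ for any deadlines. By (2),
$$p(X)+\mathrm{tail}(X)\le2R_X(d)\qquad\text{and}\qquad R_X(r)\le R_X(d).$$
Hence (9) holds for $D=2d$ if all release times are zero, and for $D=3d$ in general. In both cases $D_e>r_e+p_e$ by (2). Lemma 7 now gives parts (a) and (b).

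### 6.2 Short Tasks

For part (c) we first postpone each task to times that are large compared with its length. We then insert small gaps that serve as margins for all tasks at once.

Let $\sigma=1+\epsilon$. Let $q_e$ be the least power of two that is at least $p_e/\epsilon^2$, and put
$$g_e=\max\{r_e,q_e\},\qquad h_e=\max\{d_e,2q_e/\epsilon\}.$$
Then $1\le g_e<h_e\le\max\{d_e,4p_e/\epsilon^3\}$.

▶ **Lemma 15.** *There is a fractional schedule $z$ that gives each task $e$ at least $p_e$ units of processing, all within $[\sigma g_e,\sigma h_e)$.*

**Proof.** Let $y$ be a fractional schedule that attains $d$. Let $y'_e$ equal $y_e$ on $[q_e,d_e)$ and zero elsewhere. Let $y''_e$ equal $Y_e(q_e)/q_e$ on $[\sigma q_e/\epsilon,2\sigma q_e/\epsilon)$ and zero elsewhere.

The latter intervals are disjoint for distinct powers of two. So at any time, all tasks on which $y''$ is positive have the same value $q_e=q$, and $y''$ is dominated by the average of $y$ over $[0,q)$. Thus both $y'$ and $y''$ take values in $\mathcal P$, and so does the convex combination
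$$z(\tau)=\frac1\sigma\,y'(\tau/\sigma)+\frac\epsilon\sigma\,y''(\tau).$$

The first term gives $e$ exactly $\max\{0,Y_e(d_e)-Y_e(q_e)\}$ units, all within $[\sigma g_e,\sigma d_e)$. The second term gives it $Y_e(q_e)$ units. If this amount is positive, then $r_e<q_e=g_e$, so these units also lie within $[\sigma g_e,\sigma h_e)$. The total is at least $Y_e(d_e)\ge p_e$. ◀

Call $\Pi_i=[\sigma^i,\sigma^{i+1})$ the $i$-th *block*. Its *body* is its initial half-open part of length $|\Pi_{i-1}|=\epsilon\sigma^{i-1}$. The rest of the block is a *gap* of length $\epsilon^2\sigma^{i-1}$. Let $W_e$ be the union of the blocks $\Pi_i$ with
$$g_e<\sigma^{i-1}\le\sigma h_e,\tag{12}$$
and let $S_e$ be the union of their bodies. There is at least one such block, and there are polynomially many.

Every gap in $W_e$ is longer than $\epsilon^2q_e\ge p_e$. So a run of $e$ that starts in $S_e$ stays inside its block. All windows begin and end at block boundaries, and therefore (W1) and (W2) hold.

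A time in a body belongs to no margin. A time in a gap belongs to $Z_e$ exactly when it belongs to $W_e$. Consequently
$$\mathrm{cap}(X)-\mathrm{loss}(X)=\int_{\text{bodies}}\rho(\{e\in X:\tau\in W_e\})\,d\tau .\tag{13}$$

For each $i$, translate the part of $z$ on $\Pi_{i-1}$ onto the body of $\Pi_i$. If $\Pi_{i-1}$ meets $[\sigma g_e,\sigma h_e)$, then $i$ satisfies (12). The translated schedule therefore gives each task $e$ at least $p_e$ units within $S_e$. Integrating its rank constraints shows that the right-hand side of (13) is at least $p(X)$, so Theorem 11 applies.

By (12), the window $W_e$ begins after $r_e$ and ends by $\sigma^3h_e$. Proposition 5 now completes the proof of part (c).

**Proof of Corollary 4(b).** Apply part (c) to $d=2\mu$, which is attainable by Lemma 8. Since $\mu_e\le\bar C_j$ for $e\in U_j$, we get
$$C_j\le2(1+\epsilon)^3\bar C_j+32\epsilon^{-3}\max_{e\in U_j}p_e.$$
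Sum over the jobs, use Lemma 6, and rescale $\epsilon$. ◀

### 6.3 Lower Bounds

**Zero release times.** Take the graphic matroid of a cycle with $m+1$ edges, and let each edge be a task of length $m$. A preemptive schedule finishes in $m+1$ slots by leaving out a different task in each slot. Call this schedule a *round*.

In a non-preemptive schedule the $m+1$ runs have no common point. Since they are intervals, two of them are disjoint, and the later one ends no earlier than $2m$. The ratio $2m/(m+1)$ tends to 2.

**Arbitrary release times.** Let the edges of the same cycle be *long* tasks of length $m^3$, released at time 0. Put $\Delta=(m+1)^2$. For each long task and each $k=0,\dots,3m$, add a parallel edge that is a unit task released at time $k\Delta$. Every task is a job of its own.

Consider the following preemptive schedule. In each period $[k\Delta,(k+1)\Delta)$, it first runs the $m+1$ newly released unit tasks one at a time. In each of the first $m$ periods, it fills the remaining $m(m+1)$ slots with $m$ rounds of the long tasks. Every unit task completes within $\Delta$ of its release, and the long tasks complete by $m\Delta$.

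Suppose that Theorem 1(b) holds with a factor $\alpha\in(1,3]$, and apply it to this schedule. Consider a long task with start time $s$. As $s\le3m\Delta$, some unit task parallel to it is released in $[s,s+\Delta)$. That task cannot run before $s+m^3$, while its preemptive completion time is at most $s+2\Delta$. Hence $s+m^3\le\alpha(s+2\Delta)$, which gives
$$s\ge\frac{m^3-6\Delta}{\alpha-1}.$$
This holds for every long task, and two long tasks have disjoint runs. Therefore
$$\frac{m^3-6\Delta}{\alpha-1}+2m^3\le\alpha m\Delta .$$
Dividing by $m^3$ and letting $m\to\infty$ gives $1/(\alpha-1)+2\le\alpha$, that is, $\alpha\ge(3+\sqrt5)/2$. This completes the proof of Theorem 1.

## 7 One Interruption per Task

In this section all release times are zero and $d$ is attainable. Let $\epsilon\ge0$ be rational, and put
$$D_e=\lceil(1+\epsilon)d_e\rceil,\qquad\delta_e=\lfloor\epsilon p_e\rfloor+1.$$
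The case $\epsilon=0$ gives the existence claim of Theorem 3.

We modify the algorithm of Subsection 4.3 so that a task returns to the beginning of its window gradually. The part that still fits before the deadline stays there, and so no margins are needed.

**The algorithm.** A *piece* of task $e$ is an interval $[s,t)$ with integer endpoints $0\le s\le t\le D_e$. It may be empty. Each piece has a level, and we keep a list of all pieces in order of non-increasing level. Each task has a *current* piece and at most one *old* piece, whose level is lower. The level of a task is the level of its current piece. Initially each task has only the piece $[0,0)$, of level 0.

We regard pieces as parallel copies of their tasks, and define conflicts and victims among pieces as before. In particular, two overlapping pieces of one task form a conflict.

If the pieces of some task $e$ have total length less than $p_e$, we take one of the following two steps.

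- **Extension.** If the current piece $[s,t)$ of $e$ has $t<D_e$, replace $t$ by $\min\{t+\delta_e,D_e\}$.
- **Renewal.** If it has $t=D_e$, delete the old piece of $e$ if there is one. Declare the current piece old, and insert into the list a new current piece $[0,0)$ whose level is one higher.

If there is no such task but there is a conflict, we take a third step.

- **Delay.** Choose a conflict whose victim is as early in the list as possible. Let the victim be the piece $[s,t)$ of task $e$, and let $t^*$ be the least right endpoint of the other pieces in the conflict. Replace the victim by $[\min\{t^*,D_e\},\ \min\{t^*+t-s,D_e\})$, keeping its level and its place in the list.

If no step applies, we stop. The pieces of each task are then disjoint and have total length at least $p_e$, and the running tasks are always independent. Trimming the excess gives a schedule that meets the deadlines $D_e$ and interrupts each task at most once.

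▶ **Lemma 16.** *No level ever exceeds $n-1$.*

**Proof.** For a set $P$ of pieces, let $F_P(\tau)$ be the closure of the set of tasks that have a piece in $P$ containing $\tau$. Let $P_\pi$ be the prefix of the list that ends with the piece $\pi$. Let $Q_k$ be the set of pieces of level at least $k$, and $L_k$ the set of tasks of level at least $k$. We maintain two invariants, both initially vacuous.

- **(J1)** If $\pi=[s,t)$ is a piece of $e$, then $e\in F_{P_\pi}(\tau)$ for all $\tau\in[0,t)$.
- **(J2)** If $k\ge0$ and $e\in L_{k+1}$, then $e\in F_{Q_k}(\tau)$ for all $\tau\in[0,D_e)$.

An extension preserves both, since the extended piece contains all the new times to which (J1) applies.

Consider a delay of a piece $\pi$ of $e$. Applying (J1) to the other pieces of the conflict shows that $e\in F_{P_\pi\setminus\{\pi\}}(\tau)$ for all $\tau\in[0,t^*)$. The piece $\pi$ loses only points below $t^*$, so no set $F_P(\tau)$ with $P$ a prefix shrinks. Every time below the new right endpoint of $\pi$ either is below $t^*$ or lies in the new interval. So both invariants are preserved.

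Consider a renewal of $e$, whose current piece $\pi$ has level $\ell$ and ends at $D_e$. By (J1), $e\in F_{P_\pi}(\tau)$ for all $\tau\in[0,D_e)$. The old piece comes after $\pi$ in the list, so deleting it shrinks no set $F_P(\tau)$ with $P$ a prefix. Since $P_\pi\subseteq Q_\ell$, invariant (J2) remains true when $e$ enters $L_{\ell+1}$. Invariant (J1) is vacuous for the new piece.

The total length of the pieces of a task $f$ grows only by extensions. An extension adds at most $\delta_f$ to a total of at most $p_f-1$, so the total never exceeds $(1+\epsilon)p_f$. Just after the renewal, the total for $e$ is less than $p_e$. All pieces in $Q_k$ belong to tasks in $L_k$. So at that moment, (J2) and (2) give, for every $k\le\ell$,
$$R_{L_{k+1}}(D)\le\sum_{\pi'\in Q_k}|\pi'|<(1+\epsilon)\,p(L_k)\le(1+\epsilon)R_{L_k}(d)\le R_{L_k}(D).$$
Hence $U=L_0\supsetneq\dots\supsetneq L_{\ell+1}\ni e$, and $\ell+1\le n-1$. ◀

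**Proof of Theorem 3.** By Lemma 16, at most $n^2$ pieces are ever created. The right endpoint of a piece never decreases, and until it reaches $D_e$ the length of the piece does not decrease either. A piece is extended only while its length is less than $p_e$ and its right endpoint is less than $D_e$. So each piece is extended at most $\lceil p_e/\delta_e\rceil$ times.

The list contains at most $2n$ pieces. A delay either empties its victim or moves the victim's left endpoint to $t^*$. As in Lemma 14, there are therefore $O(n^2)$ consecutive delays.

It follows that the algorithm stops after $O(n^4\max_e\lceil p_e/\delta_e\rceil)$ steps. This is finite for $\epsilon=0$. For $\epsilon>0$ we have $p_e/\delta_e<1/\epsilon$, so the running time is polynomial. ◀

**Proof of Corollary 4(a).** Apply Theorem 3 to the attainable vector $d=2\mu$. For $e\in U_j$, constraint (7) gives $2\mu_e\le2\bar C_j-1$. Hence
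$$C_j\le\lceil(1+\epsilon)(2\bar C_j-1)\rceil\le2(1+\epsilon)\bar C_j.$$
By Lemma 6 the cost is at most $2(1+\epsilon)^2\,\mathrm{OPT}$, and we rescale $\epsilon$. ◀
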